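# The Downward-Closed Secretary Problem with a Hazard Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the downward-closed secretary problem, $n$ candidates arrive in random order, and the goal is to hire a set of large total value from a downward-closed family of feasible sets. The best competitive ratio is $\Theta(\log n)$, even when the values are drawn independently from known distributions. We show that a monotone hazard rate condition lowers this to $\Theta(\sqrt{\log n})$, and that the distributions need not be known, provided the family is. For i.i.d. values the optimal worst-case ratio is $(\frac12+o(1))\sqrt{\ln n}$. For independent values with different distributions, one sample from each gives $(2+o(1))\sqrt{\ln n}$. The latter bound rests on a theorem about arbitrary non-negative values. For fixed $\alpha\in(0,1)$, after an exploration phase of expected length $n^{1-\alpha+o(1)}$, one can earn $\alpha-o(1)$ times the expected optimum of a random sample of about $n^{1-\alpha}$ candidates. The factor $\alpha$ is best possible. We place no limit on computation.

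## 1 Introduction

The classical secretary problem allows one hire. Babaioff, Immorlica and Kleinberg [3] considered the version in which the hired candidates must form a feasible set, and all that is assumed is that subsets of feasible sets are feasible. They showed that every strategy can lose a factor $\Omega(\log n/\log\log n)$ against the best set in hindsight. Rubinstein [10] gave an $O(\log^2 n)$-competitive strategy, and Rubinstein and Singla [11] improved this to $O(\log n)$. Zhang [13] proved a matching lower bound, which holds even for independent values with known distributions.

Mahdian, McAfee and Pennock [8] argued that pessimistic conclusions about secretary problems can be due to unrealistic distributions. For one hire, they showed that a monotone hazard rate shortens the exploration phase of the best aspiration strategy to at most $n/\ln n$ candidates. Later work obtained asymptotically optimal value under tail conditions, for one hire [7] and for matching buyers to items [5]. It is less clear that the condition helps under general constraints. Its obvious use is that values rarely exceed $O(\log n)$ times their means, and this only gives $O(\log n)$ again. Zhang [13] obtains a factor of 2 for known exponential distributions when the strategy chooses the order. We know of no earlier $o(\log n)$ bound for the whole class in random order.

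We show that the ratio under the hazard rate condition is $\Theta(\sqrt{\log n})$. The upper bound holds when every candidate has a different unknown distribution, provided that the constraint and one sample of each value are given, as in [2]. For i.i.d. values from an unknown distribution, which is the setting of [8], no samples are needed and we determine the leading constant.

The main step extends the aspiration strategy to every downward-closed constraint. The aspiration level is now the best feasible value in a random $q$-fraction of the candidates. For arbitrary non-negative values, we show that a share

$$(1-o(1))\,\frac{\ln(1/q)}{\ln n}$$

of this level can be collected online, and that no larger share can be guaranteed. Both statements hold whenever $\ln(1/q)/\ln\ln n\to\infty$ and $q\ge(\ln n)^6/n$. The share is constant when $q=n^{-\alpha}$, whereas the guarantee of [11] implies only $\Omega(1/\log n)$.

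Our strategy keeps a random feasible set that contains everyone hired so far, and redraws it from a conditional distribution at each arrival. An entropy calculation shows that this set cannot keep avoiding new arrivals unless many hires have been made. Several ingredients have precedents. Rubinstein [10] charged overfitting to the number of hires by a union bound, and Russo and Zou [12] measured overfitting by mutual information. Treating value classes in decreasing order, in separate time windows, is due to Rubinstein and Singla [11]. Reference sets with an invariant distribution are central to the solution of the matroid secretary problem [1]. Comparison with an optimum over fewer candidates is in the spirit of competition complexity [6]. Our lower bounds use codes as constraints, following [11, 13].

## 2 The Model

There are $n$ labelled candidates with values $v_i\ge0$, and a non-empty downward-closed family $\mathcal I$ of *feasible* sets. We write $v(S)=\sum_{i\in S}v_i$. The candidates arrive in uniformly random order, independent of their values. Each reveals its label and value on arrival and must be hired or rejected at once. The hired set must be feasible.

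A strategy knows $n$ and may be randomized. By drawing and sorting $n$ uniform numbers, it may assume that the candidates have independent uniform arrival times in $[0,1]$. Its *exploration phase* is an initial period in which it only observes. It may continue to learn afterwards.

Let $Q$ contain each candidate independently with probability $q$, and define

$$\mathrm{OPT}_q(v)=\mathbb E\max\{v(S):S\in\mathcal I,\ S\subseteq Q\}.$$

When the values are independent random variables $X_i$, put $\mathrm{OPT}=\mathbb E\max_{S\in\mathcal I}X(S)$. A strategy is *$c$-competitive* if its expected value is at least $\mathrm{OPT}/c$.

We say that $X$ satisfies the *hazard rate condition* if it is distributed as $\varphi(Z)$, where $Z$ is exponential with mean 1 and $\varphi:[0,\infty)\to[0,\infty)$ is non-decreasing and concave. For a distribution $F$ with density $f$, the function $\varphi(z)=F^{-1}(1-e^{-z})$ has derivative $(1-F)/f$, evaluated at $\varphi(z)$. Our definition is therefore the usual requirement that $f/(1-F)$ be non-decreasing, extended to allow an atom at the top of the support.

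We use some standard consequences of concavity (see [4]). The ratio $\varphi(z)/z$ is non-increasing, so $\varphi$ is subadditive. Also $\varphi(Z)\ge\varphi(z)\min(Z/z,1)$. Taking expectations, with $\mu=\mathbb EX$,

$$\varphi(z)\le\frac{\mu z}{1-e^{-z}}\le\mu(1+z).\tag{1}$$

Throughout, $\lambda=\ln n$, and $H$ and $I$ denote entropy and mutual information in natural units. All $o(1)$ terms refer to $n\to\infty$ and are uniform over constraints, values and distributions.

## 3 Main Results

We begin with the aspiration theorem. It makes no distributional assumption, and its strategy tests feasibility only on candidates who have already arrived.

**Theorem 1.** *For all sufficiently large $n$ and every $q\in[1/n,1]$, there is a strategy whose exploration phase ends by time $5q\ln^2n$ and whose expected value, for every downward-closed family and all non-negative values $v$, is at least*

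$$\frac{\ln(1/q)-5\ln\ln n}{\ln n+5\ln\ln n}\ \mathrm{OPT}_q(v).$$

*Proof.* We first analyze the resampling procedure in a simpler setting. Fix disjoint sets of candidates $U_1,\dots,U_J$, called *pools*, and integers $0\le m_j\le n_j=|U_j|$. Order each pool uniformly and independently, and let $R_j$ be the set of its first $m_j$ members. The sets $R_1,\dots,R_J$ are observed first, and their members cannot be hired. Then the rest of $U_1$ arrives, then the rest of $U_2$, and so on. Let $T_0\subseteq\bigcup_jR_j$ be a feasible set computed from $(R_1,\dots,R_J)$ by a fixed rule, and put

$$k_j=\mathbb E|T_0\cap U_j|,\qquad D_j=\sum_{t=m_j+1}^{n_j}\frac1t.$$

**Claim.** *There is a procedure, which learns the pools only as their members arrive, whose hired set $S$ is always contained in a possible value of $T_0$. For every $\ell\le J$ and $\eta\in(0,1]$, it satisfies*

$$\Big(\lambda+1+\ln\frac1\eta\Big)\sum_{j\le\ell}\mathbb E|S\cap U_j|\ \ge\ \sum_{j\le\ell}(k_j-\eta)D_j.\tag{2}$$

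*Proof.* Number the arrivals after the initial observation by $s=1,2,\dots$, and let $c_s$ be the candidate at step $s$. Let $B_s$ list, for each pool, the *unordered* set of its members seen up to and including step $s$. These sets include the $R_j$, but $B_s$ does not record which members formed $R_j$. Let $Y_s=c_s$ if $c_s$ is hired, and let $Y_s$ be a blank symbol otherwise. Write $G_s=(B_s,Y_{<s})$. The procedure is as follows.

> At step $s$, use fresh randomness to draw $T_s$ from the conditional distribution of $T_{s-1}$ given $G_s$. Hire $c_s$ if and only if $c_s\in T_s$.

This can be done online. Given $B_s$, the orders within its sets are uniform and independent. The required distribution can therefore be computed by enumerating these orders and evaluating the first $s-1$ steps on each, recursively. Only candidates in $B_s$ are involved.

By construction, $(G_s,T_s)$ has the same distribution as $(G_s,T_{s-1})$. It follows by induction that $T_s$ is distributed as $T_0$, consists of candidates already seen, and contains everyone hired up to step $s$. This proves the first assertion. Note also that $T_s$ and $c_s$ are independent given $G_s$.

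Let $h_s=H(Y_{\le s}\mid B_s)$, with $h_0=0$. The pairs $(B_s,c_s)$ and $(B_{s-1},c_s)$ determine each other, and $c_s$ is independent of $Y_{<s}$ given $B_{s-1}$. Thus $H(Y_{<s}\mid B_s,c_s)=h_{s-1}$, and the chain rule gives

$$h_s-h_{s-1}=I(c_s;Y_{<s}\mid B_s)+H(Y_s\mid G_s).\tag{3}$$

Suppose step $s$ presents the $t$-th member of pool $j$. Let $A$ be the event that it is hired, and let $a=\Pr(A)$. Let $\pi$ be the function $c\mapsto\Pr(c_s=c\mid G_s)$ evaluated at $c=c_s$.

Given $B_s$, the candidate $c_s$ is uniform on $t$ possibilities. The first term of (3) therefore equals $\mathbb E\ln(t\pi)$. Since $Y_s=c$ implies $c_s=c$, the second term is at least $\mathbb E[\mathbf 1_A\ln(1/\pi)]$. Using $\ln x\ge1-1/x$, we get

$$h_s-h_{s-1}\ \ge\ a\ln t+\mathbb E[\mathbf 1_{A^c}\ln(t\pi)]\ \ge\ a\ln t+1-a-\mathbb E\Big[\frac{\mathbf 1_{A^c}}{t\pi}\Big].$$

To bound the last term, condition on $G_s$ and $T_s$. By conditional independence, each of the $t$ seen members of pool $j$ contributes at most $1/t$ if it lies outside $T_s$, and nothing otherwise. The term is thus at most $1-k_j/t$, and

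$$h_s-h_{s-1}\ \ge\ \frac{k_j}{t}+a(\ln t-1).\tag{4}$$

In the other direction, $H(Y_s)\le a\lambda+a\ln(e/a)$. The inequality $x\ln(e/x)\le\eta+x\ln(1/\eta)$, applied with $x=ta$, gives

$$H(Y_s)\le a\Big(\lambda+\ln t+\ln\frac1\eta\Big)+\frac\eta t.\tag{5}$$

Sum (4) and (5) over the steps of the first $\ell$ pools, and use $h_s\le\sum_{s'\le s}H(Y_{s'})$. The terms $a\ln t$ cancel, leaving (2). This proves the claim. ∎

We now describe the strategy. Candidates who are infeasible on their own are given value zero and never hired. Let $\Lambda=\ln(1/q)-5\ln\lambda$. There is nothing to prove unless $\Lambda>0$, so assume $q<\lambda^{-5}$. Put

$$q_0=q\lambda^2,\qquad\gamma=1+1/\lambda,\qquad J=\lceil3\lambda^2\rceil,$$

so that $\gamma^J\ge n^2$. Observe the set $A_0$ of arrivals in $[0,q_0]$, and let $\theta$ be its largest value, with $\theta=0$ if it is empty. Define $u_j=\theta\gamma^{-j}$ and the value classes

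$$C_j=\{i\notin A_0:\ u_j<v_i\le u_{j-1}\},\qquad j=1,\dots,J.$$

After time $q_0$ come $J$ sampling intervals of length $q$. They complete the exploration phase by time $5q\lambda^2\le1/2$. Then come $J$ hiring intervals of length $1/(2J)$.

Let $R_j$ be the set of arrivals in the $j$-th sampling interval. Let $U_j$ consist of $R_j$ and the arrivals in the $j$-th hiring interval. Let $T_0$ be the best feasible subset of $R=\bigcup_j(R_j\cap C_j)$, with ties broken by labels. Run the procedure of the claim, and call its output $S$.

Condition on $A_0$, the pools $U_j$ and the sizes $m_j=|R_j|$. The orders within the pools are then uniform and independent, so the claim applies. Take $\eta=\lambda^{-4}$ and $K=\lambda+1+4\ln\lambda$. Multiply (2) by $u_\ell-u_{\ell+1}$ for $\ell<J$ and by $u_J$ for $\ell=J$, and add. Both $S\cap U_j$ and $T_0\cap U_j$ lie in $C_j$, so under this conditioning

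$$K\,\mathbb Ev(S)\ \ge\ \sum_ju_j(k_j-\eta)D_j\ \ge\ \frac{\min_jD_j}{\gamma}\,\mathbb Ev(T_0)-\frac{2\theta}{\lambda^2}.\tag{6}$$

Here we used $D_j\le2\lambda$ and $\sum_ju_j\le\theta\lambda$.

Let $\mathcal E$ be the event that $m_j+1\le\lambda^2qn$ and $n_j\ge n/(4J)$ for all $j$. On this event, for large $n$,

$$D_j\ge\ln\frac{n_j+1}{m_j+1}\ge\ln\frac1{4J\lambda^2q}\ge\Lambda.$$

Since $qn\ge1$, Chernoff bounds give $\Pr(\mathcal E^c)\le J(2^{1-\lambda^2}+e^{-n/(16J)})\le n^{-3}$. Moreover $\mathbb E\theta\ge q_0\max_iv_i\ge\max_iv_i/n$. Hence $v(T_0)\le n^2\,\mathbb E\theta$ always, and

$$\mathbb E[v(T_0)\mathbf 1_{\mathcal E^c}]\le\mathbb E\theta/n.\tag{7}$$

Next we compare $T_0$ with the benchmark. Given $A_0$, each member of $C=\bigcup_jC_j$ belongs to $R$ independently with probability $q/(1-q_0)\ge q$. So $\mathbb Ev(T_0)$ is at least the expected optimum of $Q\cap C$, where $Q$ is an independent $q$-sample.

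Start from the optimal subset of $Q$ and delete its members outside $C$. Those in $A_0$ cost $q_0\mathrm{OPT}_q(v)$ in expectation. Those of value at most $u_J$ cost at most $\theta/n$. Those of value above $\theta$ cost, in expectation, at most

$$q\sum_iv_i\Pr(\theta<v_i)\le\frac q{q_0}\,\mathbb E\theta.$$

This inequality holds because $i$ is the unique best member of $A_0$ with probability at least $q_0\Pr(\theta<v_i)$. Therefore

$$\mathbb Ev(T_0)\ge(1-q_0)\mathrm{OPT}_q(v)-(\lambda^{-2}+1/n)\,\mathbb E\theta.\tag{8}$$

Average (6), and use (7), (8) and $\Lambda\le\lambda\le K$. For large $n$ this yields

$$\mathbb Ev(S)\ge\frac{(1-q_0)\Lambda}{\gamma K}\,\mathrm{OPT}_q(v)-\frac{2\,\mathbb E\theta}{\lambda^2}.\tag{9}$$

The last term is recovered by the ordinary aspiration strategy, which hires the first candidate after time $q_0$ who beats all earlier ones, with ties broken by labels. Condition on the set of arrivals in $[0,2q_0]$, if it is non-empty. With probability at least $1/4$, its best member arrives after $q_0$ and its second best, if any, arrives before $q_0$. So this strategy earns at least $\mathbb E\theta/4$.

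Use the ordinary strategy with probability $1/\lambda$ and the resampling strategy otherwise. For $\lambda\ge8$, the gain $\mathbb E\theta/(4\lambda)$ covers the error in (9). Finally, for large $n$,

$$\frac{\gamma K}{(1-1/\lambda)(1-q_0)}=\lambda+4\ln\lambda+O(1)\le\lambda+5\ln\lambda.\qquad∎$$

The hazard rate condition relates the optimum of a small sample to the full optimum.

**Theorem 2.** *Suppose the values are independent and each satisfies the hazard rate condition. There is a $(2+o(1))\sqrt{\ln n}$-competitive strategy that knows only the family $\mathcal I$ and one independent sample of each value.*

*Proof.* Let $\tau=\sqrt\lambda$ and $q=e^{-\tau}$. Write the samples as $X_i'=\varphi_i(Z_i)$, with means $\mu_i$, and let $S'$ maximize $X'(S)$ over $\mathcal I$. Toss a fair coin. On heads, hire exactly $S'$, which earns $V_1=\mathbb E\mu(S')$. On tails, run the strategy of Theorem 1, and call its expected value $V_2$.

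By monotonicity, subadditivity and (1),

$$X_i'\le(1+\tau)\mu_i+\varphi_i(Z_i-\tau)\mathbf 1\{Z_i>\tau\}.$$

Since the exponential distribution is memoryless, the vector of last terms is distributed as $(X_i\mathbf 1\{i\in Q\})_i$. Sum over $S'$ and take expectations. Applying Theorem 1 for each realization of $X$, we obtain

$$\mathrm{OPT}\le(1+\tau)V_1+\mathbb E\,\mathrm{OPT}_q(X)\le(1+\tau)V_1+\frac{\lambda+5\ln\lambda}{\tau-5\ln\lambda}\,V_2.$$

Both coefficients are $(1+o(1))\sqrt\lambda$, and the strategy earns $(V_1+V_2)/2$. ∎

The samples cannot be dropped. Constants satisfy our hazard rate condition, so without samples the problem contains the worst-case secretary problem, whose ratio is $\Omega(\log n)$ [13]. For identical distributions they can be dropped, and the constant improves.

**Theorem 3.** *Suppose the values are i.i.d. and satisfy the hazard rate condition. There is a $(\frac12+o(1))\sqrt{\ln n}$-competitive strategy that knows only $\mathcal I$ and explores $2\lceil n/\ln n\rceil$ candidates.*

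*Proof.* Assume $\mu>0$, and let $m=\lceil n/\lambda\rceil$ and $\sigma=\varphi(\lambda)/\mu$. Reject the first $2m$ candidates. Let $\mathcal I'$ be the family restricted to the others, and let $\mathrm{OPT}'$ be its expected optimum. On average over the order, $\mathrm{OPT}'$ is at least $(1-2m/n)\mathrm{OPT}$.

Let $\hat\sigma$ be the maximum of the first $m$ values divided by their average. By (1), $\mathbb EX^2\le5\mu^2$, so the average is $(1+o(1))\mu$ with probability $1-o(1)$. The maximum of $m$ exponentials is $(1+o(1))\lambda$ with probability $1-o(1)$. Since $\varphi(z)$ is non-decreasing and $\varphi(z)/z$ is non-increasing, these two events imply $\hat\sigma=(1+o(1))\sigma$. They are independent of the order of the labels. Fix that order, and fix the first $m$ values so that both events hold. It suffices to compete with $\mathrm{OPT}'$.

If $\hat\sigma\le\lambda^{1/4}$, hire a largest set of $\mathcal I'$, say of size $r$. This earns $\mu r$, while Jensen's inequality gives $\mathrm{OPT}'\le r\varphi(\lambda+1)=O(\lambda^{1/4})\mu r$. Otherwise, put

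$$\beta=\frac{\min(\hat\sigma,\lambda^{3/4})}{\lambda},\qquad W=\beta\ln\sum_{S\in\mathcal I'}e^{|S|/\beta}.$$

We may assume that $\mathcal I'$ contains a non-empty set, so $W\ge1$. We show that $\mathrm{OPT}'\le(\frac12+o(1))\sqrt\lambda\,\mu W$, and that $(1-o(1))\mu W$ can be earned online.

For the first bound, let $\beta_0=\min(\sigma,\lambda^{3/4})/\lambda=(1+o(1))\beta$. For all $z\ge0$,

$$\varphi(z)\le\mu\big(1+\tfrac12\sqrt\lambda\big)(1+\beta_0z).\tag{10}$$

If $\sigma>\lambda^{3/4}$, this follows from (1). If $\sigma\le\lambda^{3/4}$ and $z>\lambda$, then $\varphi(z)\le\varphi(\lambda)z/\lambda=\mu\beta_0z$. In the remaining case let $y=\min(z,\sigma)$. Then $\varphi(z)\le\mu(1+y)$ and $1+\beta_0z\ge1+y^2/\lambda\ge2y/\sqrt\lambda$, which proves (10).

Now let $\delta=\sqrt\beta$. Bounding a maximum by the logarithm of a sum of exponentials, and using Jensen's inequality,

$$(1-\delta)\,\mathbb E\max_{S\in\mathcal I'}\sum_{i\in S}\Big(\frac1\beta+Z_i\Big)\le\ln\sum_{S\in\mathcal I'}\Big(\frac{e^{(1-\delta)/\beta}}{\delta}\Big)^{|S|}\le\frac W\beta.$$

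The last step uses $\ln(1/\delta)\le1/\delta=\delta/\beta$. Since $\delta=o(1)$, this and (10) give the first bound.

For the strategy, let $\nu$ be the distribution on $\mathcal I'$ with $\nu(S)$ proportional to $e^{|S|/\beta}$. Then $W=\mathbb E_\nu|S|+\beta H(\nu)$. We generate a sample of $\nu$ one coordinate at a time, as in Rosenblatt's transformation [9].

When a candidate arrives, let $p$ be its probability of belonging to $S\sim\nu$, given the earlier decisions. Rank it from the top among the $N\ge m$ candidates seen after the first $m$, itself included. Break ties by independent uniform tags. Hire it if its rank, minus an independent uniform number in $[0,1]$, is less than $pN$. Successive relative ranks are independent and uniform, so the hired set has distribution $\nu$. By the chain rule,

$$\sum\mathbb E\big[p+\beta H_2(p)\big]=W,\tag{11}$$

where the sum is over arrivals and $H_2$ is the binary entropy.

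It remains to bound the value of a hire. The function $\psi(x)=\mathbb E\varphi(x+Z)$ is concave and non-decreasing, with $\psi(0)=\mu$ and $\psi(\lambda)\ge\sigma\mu$. Since $\sigma\to\infty$ in the present case, there is a number $\beta'=(1-o(1))\beta\le\beta$ such that

$$\psi(x)\ge\mu\big(1+\beta'\min(x,\lambda)\big)\quad\text{for all }x\ge0.$$

For $p>0$, let $k=\lceil pN\rceil$. Order statistics are independent of relative ranks. Given the earlier decisions and that the candidate is hired, its mean value is therefore at least the expected average of the top $k$ of $N$ values. By memorylessness this equals $\mathbb E\psi(Z^*)$, where $Z^*$ is the $(k+1)$-st largest of $N$ exponentials, or zero if $k=N$. We have

$$\mathbb E\min(Z^*,\lambda)\ge\sum_{i=k+1}^N\frac1i-Ne^{-\lambda}\ge\min\Big(\ln\frac1p,\ \ln m\Big)-3.$$

Also, since $p\ln\frac1{np}\le\frac1n$ and $H_2(p)\le p\ln\frac1p+p$,

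$$p\min\Big(\ln\frac1p,\ \ln m\Big)\ge\frac{\ln m}{\lambda}\Big(H_2(p)-p-\frac1n\Big).$$

The conditional expected gain from this arrival is thus at least

$$\mu\big[(1-4\beta)p+(1-o(1))\beta H_2(p)-\beta/n\big].$$

By (11), and since $\beta=o(1)$ and $W\ge1$, the expected gains sum to at least $(1-o(1))\mu W$. ∎

One construction shows that the constant in Theorem 3 and the share in Theorem 1 cannot be improved.

**Theorem 4.** *(a) There are a downward-closed family and a bounded distribution with a density and a monotone hazard rate such that, with i.i.d. values, no strategy is better than $(\frac12-o(1))\sqrt{\ln n}$-competitive. This holds even if the strategy knows the family and the distribution and chooses the order.*

*(b) For $(\ln n)^6/n\le q\le1$, there is a downward-closed family with the following property. If a strategy, even one that knows the family, earns at least $c\cdot\mathrm{OPT}_q(v)$ in expectation for all $v\in\{0,1\}^n$, then*

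$$c\le(1+o(1))\frac{\ln(1/q)+\ln\ln n}{\ln n}.$$

*Proof.* Let $b=\lceil\lambda^2\rceil$, and let $p$ be a prime in $[n/(2b),n/b]$. For a parameter $\rho\in[\lambda^5/n,1/\lambda]$, put

$$d=\Big\lceil\frac{b\ln(1/\rho)}{\ln p}\Big\rceil+1=(1+o(1))\frac{b\ln(1/\rho)}{\lambda}.$$

The candidates are the points of $\{1,\dots,b\}\times\mathbb F_p$, padded to $n$ with candidates who cannot be hired. A set is feasible if it lies on the graph of a polynomial over $\mathbb F_p$ of degree less than $d$.

Suppose the values are i.i.d., at most $M$, and have mean $\mu$. The first $d$ hires determine the polynomial, after which at most $b$ unseen candidates remain eligible. So in any order, even an adaptive one, every strategy earns in expectation at most

$$dM+b\mu.\tag{12}$$

Next, mark each candidate independently with probability $\rho$. We show that some graph is entirely marked with probability $1-o(1)$. Let $N$ count the polynomials whose graphs are marked, so $\mathbb EN=p^d\rho^b\ge p$. Let $\zeta$ be the number of zeros in $\{1,\dots,b\}$ of a uniformly random polynomial of degree less than $d$. Such a polynomial vanishes on a given set $A$ with probability $p^{-\min(|A|,d)}\le p^{-|A|}+p^{-d}$. Hence

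$$\frac{\mathbb EN^2}{(\mathbb EN)^2}=\mathbb E\rho^{-\zeta}=\sum_{A\subseteq\{1,\dots,b\}}\Big(\frac1\rho-1\Big)^{|A|}p^{-\min(|A|,d)}\le e^{b/(\rho p)}+\frac1{p^d\rho^b}.$$

Since $b/(\rho p)=O(1/\lambda)$, the right side is $1+o(1)$. By the Cauchy–Schwarz inequality, $\Pr(N>0)=1-o(1)$.

For (a), let $\tau=\sqrt\lambda$, $\rho=e^{-\tau}$ and $\varphi(z)=\min(z,\tau)+(1-e^{-z})/n$. The second term serves only to give the distribution a density. Mark the candidates with $Z_i\ge\tau$. Then $\mathrm{OPT}\ge(1-o(1))b\tau$, whereas (12) equals $(2+o(1))b$.

For (b), let $\rho=q/\lambda$. Give each candidate value 1 with probability $1/\lambda$ and value 0 otherwise, independently. Mark the members of $Q$ that have value 1. Then $\mathbb E\,\mathrm{OPT}_q(v)\ge(1-o(1))b$, whereas (12) equals $d+b/\lambda$. Averaging the assumed guarantee over $v$ gives the bound on $c$. ∎

Table 1 summarizes the effect of the hazard rate condition. In the first three rows of its last column, the upper bounds follow from Theorem 2, since a strategy can draw samples from known distributions and can choose a random order. The lower bounds in that column follow from Theorem 4(a).

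| Independent values | Order | Arbitrary distributions [3, 11, 13] | Hazard rate condition |
|---|---|---|---|
| known distributions | chosen | $\Theta(\log n/\log\log n)$ | $\Theta(\sqrt{\log n})$ |
| known distributions | random | $\Theta(\log n)$ | $\Theta(\sqrt{\log n})$ |
| one sample of each | random | $\Theta(\log n)$ | $\Theta(\sqrt{\log n})$ |
| one common unknown distribution | random | $\Omega(\log n/\log\log n)$, $O(\log n)$ | $(\frac12+o(1))\sqrt{\ln n}$ |

**Table 1.** Worst-case competitive ratios for a known downward-closed family.

The hardest distribution in the i.i.d. case is an exponential cut off at about $\sqrt{\ln n}$ times its mean. With a much shorter tail, hiring a largest feasible set loses less. With a much longer tail, each exceptional hire is worth more and better repays the options it closes. For different distributions and one sample of each, we have shown only that the leading constant lies between $1/2$ and $2$.
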